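# The Detection Limit of Ranking-based Tests of Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scoring function reveals dependence between two real random variables when its ROC curve, for the joint law against the product of the marginals, leaves the diagonal. We determine how small a deviation can be detected from $N$ observations when the class of scores is closed under increasing changes of each variable. If the class contains one smooth nondegenerate score, there are only two possibilities. Either no test detects all deviations of size $1/4$, whatever $N$, or the minimax separation is of exact order $\sqrt{\log N/N}$. A forbidden-pattern condition tells the two cases apart. A single rank test attains the rate for all testable classes, with no assumption on the distribution. For monotone scores, this rate lies strictly between the parametric rate and the rate $(\log N)^{3/4}/\sqrt N$ of uniform convergence.

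## 1 INTRODUCTION

Suppose that we observe $N$ independent copies of a real pair $(X,Y)$, with joint law $F$ and marginals $H$ and $G$. Nothing is assumed about these laws, and they may have atoms. We wish to test
$$\mathcal H_0:\ F=H\otimes G\qquad\text{versus}\qquad\mathcal H_1:\ F\ne H\otimes G .$$
Limnios and Clémençon [19] measure the departure from $\mathcal H_0$ by how well a score $s(x,y)$, taken in a class $\mathcal S_0$, ranks draws from $F$ above draws from $H\otimes G$. Their error bound requires $\mathcal S_0$ to be a VC class.

Rank methods are meant for variables whose scales are arbitrary. It is then natural to ask that $\mathcal S_0$ be unchanged when $x$ and $y$ are recalibrated by increasing maps. This conflicts with the VC assumption: the recalibrations of the single score $x+y$ already have infinite VC dimension. We ask which invariant classes can be tested against, and at what rate.

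**Rank statistics and uniform convergence.** The rank tests of Hoeffding [14] and of Bergsma and Dassios [6], and the pattern-based tests studied in [3], rest on $U$-statistics of fixed order. Minimax rates for independence testing are known under smoothness assumptions on the density [1, 8]. For separations defined by a class of sets and a known null law, Bun, Desai and Ferreira Pinto [10] bound the sample size by that of uniform convergence, and show that this is tight up to a quadratic gap. Holzman, Moran and Shlimovich [15] estimate the probabilities of non-VC classes in product spaces, under a uniform absolute continuity assumption.

For the level sets of monotone scores, the uniform deviation of the empirical measure on the unit square is of order $(\log N)^{3/4}/\sqrt N$ [18, 21, 22]. An analysis through uniform convergence therefore stops at that rate. To our knowledge, no better upper bound was known for this testing problem, and no lower bound beyond $N^{-1/2}$, even with known marginals.

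**Our contributions.** We show that neither of these two bounds is the answer.

1. One rank test detects a deviation of order $\sqrt{\log N/N}$ on any set whose boundary crosses $O(k)$ cells of every $k\times k$ grid (Theorem 1).
2. No test does better against monotone scores, even if the marginals are uniform and the density is nearly constant. Statistics of any fixed order lose a further power of $\log N$, in the sense of signal-to-noise ratio (Theorem 2).
3. Every invariant class is either untestable or covered by the same test. The rate $\sqrt{\log N/N}$ is exact for every testable class that contains a smooth nondegenerate score (Theorem 3).

**Connection to path detection.** The hardest alternatives hide their dependence along an unknown curve. They resemble the anomalous lattice paths of Arias-Castro, Candès, Helgason and Zeitouni [2] and of Chatterjee and Zeitouni [11]. There, the signal is a positive shift at one known resolution. Here it has arbitrary signs and may be spread over all resolutions.

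We borrow several ideas. As in [2], our lower bound combines the second moment method [16] with unpredictable paths [4, 13], and we bound overlaps through conditional variances, following Berman [7]. Multilinear statistics of growing degree were used for disordered polymers in [5, 12]. The Marcus–Tardos theorem [20] is used to count mixed cells, as in the theory of twin-width [9]. The new ingredients are the iterated squaring of Section 3.1, and a prior carried by a walk with log-correlated increments.

Section 2 fixes the framework, Section 3 states the test and the theorems, and Section 4 applies them. All proofs of the theorems are in the appendices.

## 2 PRELIMINARIES

Scores are real Borel functions on $\mathbb R^2$, and tests may be randomized. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Separation in the ROC Space

A *level set* of $\mathcal S_0$ is a set $E=\{s>t\}$ with $s\in\mathcal S_0$ and $t\in\mathbb R$. The ROC curve of $s$ joins the points $(H\otimes G(E),F(E))$ as $t$ varies. The largest deviation from the diagonal over the class is
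$$\Delta(F)=\sup_{E}\,\lvert F(E)-H\otimes G(E)\rvert .$$
Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The *minimax separation* $\varepsilon_N(\mathcal S_0)$ is the infimum of those $\varepsilon$ for which some test has level $\alpha$ under every product law and power at least $1-\beta$ whenever $\Delta(F)\ge\varepsilon$.

The area under the curve satisfies $\lvert\mathrm{AUC}(s)-1/2\rvert\le\Delta(F)$ for all $s\in\mathcal S_0$, and
$$\mathrm{AUC}(\mathbb 1_E)-\tfrac12=\tfrac12\big(F(E)-H\otimes G(E)\big).\tag{1}$$
For classes closed under thresholding, separation in AUC and separation in $\Delta$ thus agree up to a factor of two.

### 2.2 Invariant Classes, Crossings and Patterns

We call $\mathcal S_0$ *rank-invariant* if, with $s$, it contains $s(u(x),v(y))$ for all increasing bijections $u,v$ of $\mathbb R$. A score is *nondegenerate* if it is $\mathcal C^1$ near some point at which both partial derivatives are nonzero.

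**Definition 1.** The *crossing number* $\kappa(g)\in[1,\infty]$ of a function $g$ on $\mathbb R^2$ is the least $\kappa\ge1$ with the following property. For all $k$ and all $x_0\le\dots\le x_k$, $y_0\le\dots\le y_k$ in $[-\infty,\infty]$, the function $g$ is nonconstant on at most $\kappa k$ of the cells $([x_{a-1},x_a]\times[y_{b-1},y_b])\cap\mathbb R^2$.

**Example 1.** If $\mathbb 1_E$ is nondecreasing in both variables, then $\kappa(\mathbb 1_E)\le2$. Indeed, if a cell meets $E$, all later cells on its diagonal lie in $E$, and there are $2k-1$ diagonals. The same bound holds after reflecting either axis. We call all these sets *monotone*. A Boolean combination of $r$ monotone sets has crossing number at most $2r$.

A *contrast* of a set $E$ is a quadruple $(x,x';y,y')$ with $x<x'$, $y<y'$ and
$$\mathbb 1_E(x,y)+\mathbb 1_E(x',y')-\mathbb 1_E(x,y')-\mathbb 1_E(x',y)\ne0 .$$
The set $E$ has a *strip of length $k$* if it has contrasts $(x_i,x_i';y,y')$ with $x_1<x_1'<\dots<x_k<x_k'$ and a common pair $y<y'$, or if this holds with the axes exchanged. It *displays* a permutation $\sigma\in\mathfrak S_k$ if it has contrasts $(x_i,x_i';y_{\sigma(i)},y'_{\sigma(i)})$ with $x_1<x_1'<\dots<x_k'$ and $y_1<y_1'<\dots<y_k'$.

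**Definition 2.** The class $\mathcal S_0$ is *pattern-avoiding* if, for some $k$ and some $\sigma\in\mathfrak S_k$, no level set has a strip of length $k$ and no level set displays $\sigma$.

## 3 METHODOLOGY AND THEORY

### 3.1 An Iterated Multiscale Rank Statistic

Break ties within each coordinate using independent uniform variables. Let $n=\lfloor N/4\rfloor$, and take three disjoint subsamples of sizes $n$, $n$ and $2n$. Let $J$ be the largest integer with $4^J\le n/\log n$, and put $k=2^J$.

**The grid.** Cut each axis at the order statistics of ranks $\lfloor an/k\rfloor$, $1\le a<k$, of the first subsample. Group the resulting $k^2$ cells into a quadtree of dyadic squares, and write $|R|$ for the depth of a square $R$. There are $4^j$ squares of depth $j$.

Each square with $|R|<J$ carries three Haar functions $\psi_{R,1},\psi_{R,2},\psi_{R,3}$. They equal $\pm2^{|R|}$ on the children of $R$ and vanish elsewhere. Together with the constant function, they form an orthonormal basis for the uniform law on the cells.

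**Estimating polynomials of the signal.** Divide the third subsample into $n$ disjoint blocks $\{(X,Y),(X',Y')\}$. Each block gives a vector
$$Z=\frac{\sqrt n}{15}\Big(\psi_{R,a}(X,Y)-\psi_{R,a}(X,Y')\Big)_{R,a}.$$
Given the grid, $Z_1,\dots,Z_n$ are i.i.d. with mean $\theta$, where
$$\theta_{R,a}=\frac{\sqrt n}{15}\int\psi_{R,a}\,\mathrm d(F-H\otimes G).$$
Let $p$ be a homogeneous polynomial of degree $d$, with associated symmetric $d$-linear form $A$. We write $\widehat p$ for the average of $A(Z_{i_1},\dots,Z_{i_d})$ over distinct indices. It is unbiased for $p(\theta)$.

**Iterated squaring.** Put $e_R(z)=\sum_a z_{R,a}^2$. Let $\ell_0$ be a large power of two, and define
$$q=\sum_{|R|<\min(\ell_0,J)}2^{-|R|}e_R .$$
Now let $\ell$ be a power of two with $\ell_0\le\ell<J$. Let $m=2^h$ be the power of two in $[\log_2\ell,2\log_2\ell)$. Set $w_r=\ell4^{-r}$, and consider the windows of integer depths
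$$W_0=[\ell,\min(2\ell,J)),\qquad W_r=[w_r,2w_r)\quad(1\le r\le h).$$
For $|Q|\le w_r$, define $p_Q^r$ by
$$p^0_Q=\sum_{R\subset Q,\ |R|\in W_0}2^{|Q|-|R|}e_R,\qquad p^r_Q=\sum_{R\subset Q,\ |R|\in W_r}2^{|Q|-|R|}\big(p_R^{r-1}\big)^2 .\tag{2}$$
Let $P_\ell=p^h_{\rm root}$, which is homogeneous of degree $2m$. For a polynomial $p=\sum_\gamma a_\gamma z^\gamma$, put $\|p\|^2=\sum_\gamma a_\gamma^2\,\gamma!$.

> **Iterated Multiscale Rank Test**
>
> **Input.** The sample, and constants $\ell_0,A_0,N_0$ depending only on $(\alpha,\beta)$. If $N<N_0$, accept.
>
> 1. **Grid.** Build the quadtree from the first subsample.
> 2. **Crowded cells.** Reject if some cell holds more than $24n/k^2$ points of the second subsample.
> 3. **Coarse depths.** Reject if $\widehat q>A_0$.
> 4. **Fine depths.** Reject if $\widehat P_\ell>\ell\,\|P_\ell\|$ for some $\ell$.
>
> **Output.** $\Phi=1$ if some step rejects, and $\Phi=0$ otherwise.

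The test uses the data only through the ranks, so its null distribution does not depend on $H$ and $G$. It makes no reference to a scoring class.

Squaring helps because, at depth $j$, the noise occupies all $4^j$ squares, whereas a boundary meets only $\kappa2^j$ of them. One step of (2) squares the signal and multiplies it by at least $w_r/\kappa$. It squares the noise and multiplies it by at most $3\sqrt{w_r}$. A signal-to-noise ratio equal to a large multiple of $\kappa/\sqrt\ell$ therefore grows doubly exponentially with the number of steps.

**Proposition 1** (Type-I error bound)**.** *With the constants chosen in Appendix B.2, $\mathbb P_F\{\Phi=1\}\le\alpha$ for every $N$ and every product law $F$.*

### 3.2 Nonasymptotic Power

**Theorem 1** (Type-II error bound)**.** *There is $C_1=C_1(\alpha,\beta)$ such that the following holds for all $N\ge2$ and every law $F$. If some Borel function $g$ with $|g|\le1$ satisfies*
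$$\Big|\int g\,\mathrm d(F-H\otimes G)\Big|\ \ge\ C_1\,\kappa(g)\sqrt{\frac{\log N}{N}},$$
*then $\mathbb P_F\{\Phi=0\}\le\beta$.*

### 3.3 Optimality

Let $\mathcal A_N(\varepsilon)$ be the set of laws on $[0,1]^2$ that have uniform marginals, have a density within $N^{-1/4}$ of $1$ everywhere, and satisfy $\mathrm{AUC}(s)\ge1/2+\varepsilon$ for some $\{0,1\}$-valued score $s$ that is nondecreasing in both variables. The subscript $0$ refers to sampling from the uniform law on $[0,1]^2$.

**Theorem 2** (Lower bounds)**.** *The following hold for all sufficiently large $N$.*

*(i) There is a prior on $\mathcal A_N(c\sqrt{\log N/N})$ under which every test with $\mathbb P_0\{\text{reject}\}\le\alpha$ has average power at most $\alpha+C/\sqrt{\log N}$.*

*(ii) Let $d\ge1$ and $\delta\in(0,1)$. For some $c_{d,\delta}>0$, there is a prior on*
$$\mathcal A_N\Big(c_{d,\delta}\,(\log N)^{\frac12+\frac1{2d}}\big/\sqrt N\Big)$$
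*under which $|\mathbb ET-\mathbb E_0T|\le\delta\sqrt{\operatorname{Var}_0T}$ for every sum $T$ of square-integrable functions that each involve at most $d$ observations.*

For $d=2$, part (ii) gives the exponent $3/4$. It explains why the degree of $P_\ell$ grows with $N$. We can now state the main result.

**Theorem 3** (Dichotomy and exact rate)**.** *Let $\mathcal S_0$ be rank-invariant.*

*(i) If $\mathcal S_0$ is not pattern-avoiding, then for every $N$ and every test of level $\alpha$, the infimum of the power over $\{F:\Delta(F)\ge1/4\}$ is at most $\alpha$.*

*(ii) If $\mathcal S_0$ is pattern-avoiding, the test $\Phi$ has power at least $1-\beta$ whenever $\Delta(F)\ge C_2\sqrt{\log N/N}$, where $C_2=C_2(\alpha,\beta,\mathcal S_0)$.*

*(iii) If $\mathcal S_0$ is pattern-avoiding and contains a nondegenerate score, then*
$$\varepsilon_N(\mathcal S_0)\asymp\sqrt{\frac{\log N}{N}}\qquad(N\to\infty).$$

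## 4 EXAMPLES

By Theorems 1 and 3(i), a rank-invariant class is pattern-avoiding as soon as its level sets have bounded crossing number. Example 1 then shows that each of the next three families has minimax separation of exact order $\sqrt{\log N/N}$. Below, $u$ and $v$ range over the increasing bijections of $\mathbb R$.

**Monotone, additive and multiplicative scores.** Take all coordinatewise nondecreasing scores, or the scores $a(x)+b(y)$, or the scores $a(x)b(y)$, with $a,b$ nondecreasing. Each level set is a Boolean combination of at most two monotone sets. The last class contains the optimal scores of Example 2 in [19] under positive dependence, for all choices of marginals.

**Transformed quadratic and quasi-concave scores.** Take $s(u(x),v(y))$ with $s$ quadratic, as for Gaussian copulas, or with $s$ quasi-concave. Each level set of $s$, or its complement, is a union of at most two convex sets. A convex set is the intersection of four monotone sets, because it contains every point whose four closed quadrants all meet it.

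**Piecewise monotone regression.** Take $-|v(y)-f(x)|$, where $f$ has at most $r$ monotone pieces. The level sets have crossing number $O(r)$.

**Limits of the result.** If $f$ in the last example ranges over all continuous functions, arbitrarily long strips appear and the class is untestable. Axis-parallel trees with a bounded number of leaves form an invariant VC class, with separation $O(N^{-1/2})$. Hence the nondegeneracy hypothesis in Theorem 3(iii) cannot be dropped.

Monotone scores are also untestable on $\mathbb R^2\times\mathbb R$. Place $X$ on an antidiagonal line and $Y$ in $\{0,1\}$. Every set $A\times\{1\}$ with $A$ finite is then the trace of a monotone set, and the strip construction of Appendix B.5 applies.

## 5 CONCLUSION

For two real variables, invariance under changes of scale either makes uniform testing impossible or costs at most a factor $\sqrt{\log N}$. This factor is necessary once the class contains a nondegenerate score, and one rank test achieves it for all testable classes.

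The constants in our proof are very large. At realistic sample sizes Step 4 is inactive, so the result identifies the statistical limit and does not supply a practical procedure. We do not know whether empirical ROC maximization attains the same rate.

## A PRELIMINARIES

### A.1 Polynomials and U-statistics

The norm of Section 3.1 is the classical Fischer–Fock norm. Distinct monomials are orthogonal, and $\|p\|^2=\mathbb E|p(\zeta)|^2$, where $\zeta$ has independent standard complex Gaussian coordinates. If $p$ is homogeneous of degree $d$ with symmetric form $A$, then $\|p\|^2=d!\,\|A\|_{\rm HS}^2$.

Symmetrization does not increase the Hilbert–Schmidt norm. Hence homogeneous $f,g$ of degrees $a,b$ satisfy
$$\|fg\|^2\le\tbinom{a+b}{a}\|f\|^2\|g\|^2\le2^{a+b}\|f\|^2\|g\|^2.\tag{3}$$
If $f$ has degree at most $d$ and homogeneous parts $f_a$, it follows that
$$\|f^2\|\le\Big(\sum_{a\le d}2^{a/2}\|f_a\|\Big)^2\le2^{d+1}\|f\|^2.\tag{4}$$

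**Lemma 4.** *Let $Z_1,\dots,Z_n$ be i.i.d. with mean $\theta$ and covariance at most $(n/2)I$. If $p$ is homogeneous of degree $d\le n/2$, then*
$$\operatorname{Var}\widehat p\le\|p(\theta+\cdot)-p(\theta)\|^2 .$$

*Proof.* Let $A_i$ be the $i$-linear form obtained by fixing $d-i$ arguments of $A$ at $\theta$. Hoeffding's decomposition [17, Section 1.6] gives
$$\operatorname{Var}\widehat p=\sum_{i=1}^d\binom di^2\binom ni^{-1}\mathbb E\,A_i(Z_1-\theta,\dots,Z_i-\theta)^2 .$$
The expectation is at most $(n/2)^i\|A_i\|_{\rm HS}^2$, and $\binom ni\ge(n/2)^i/i!$. The $i$-th term is thus at most $\binom di^2i!\,\|A_i\|^2_{\rm HS}$. This is the squared norm of the part of degree $i$ of $p(\theta+\cdot)$. ∎

### A.2 The Marcus–Tardos theorem

For every $\sigma\in\mathfrak S_k$ there is $c_\sigma<\infty$ with the following property [20]. Every subset of $\{1,\dots,M\}^2$ with more than $c_\sigma M$ elements contains points $(a_i,b_{\sigma(i)})$, $i\le k$, with $a_1<\dots<a_k$ and $b_1<\dots<b_k$.

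## B TECHNICAL PROOFS

### B.1 Noise and signal of the iterated polynomial

Throughout this subsection, $\ell$ exceeds a large absolute constant. In particular, $w_h=\ell/m^2$ is an integer larger than $m$.

The polynomial $p_Q^r$ is homogeneous of degree $2^{r+1}$ and is nondecreasing in each $e_R$. At a given depth, the $p^r_Q$ are copies of one another in disjoint sets of variables. By (2),
$$p_Q^r=2^{|Q|-j}\sum_{R\subset Q,\ |R|=j}p_R^r\qquad(|Q|\le j\le w_r).\tag{5}$$
Consequently $\nu_r=\|p_Q^r\|$ does not depend on $Q$.

**Lemma 5** (Noise)**.** *We have $\nu_0^2\le6\ell$, and $\nu_r\le3\sqrt{w_r}\,\nu_{r-1}^2$ for $1\le r\le h$.*

*Proof.* The $e_R$ are orthogonal with $\|e_R\|^2=6$, which gives the first bound.

Let $|R|\in W_r$ and $t=w_{r-1}-|R|$, so that $t\ge2w_r\ge2^r$. By (5), $p_R^{r-1}(\zeta)$ is $2^{-t}$ times a sum of $4^t$ independent copies of a variable $\xi$, with $\mathbb E\xi=\mathbb E\xi^2=0$ and $\mathbb E|\xi|^2=\nu_{r-1}^2$. By (3), $\mathbb E|\xi|^4\le4^{2^r}\nu_{r-1}^4$. Therefore
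$$\|(p_R^{r-1})^2\|^2\le4^{-t}\,\mathbb E|\xi|^4+2\nu_{r-1}^4\le3\nu_{r-1}^4 .$$
Let $V_j$ be the contribution of depth $j$ to $p^r_Q$ in (2). Its terms are orthogonal, so $\|V_j\|^2\le3\nu_{r-1}^4$.

For $j<j'$ in $W_r$, expand the squares in $V_j$ using (5). This gives $2^{j-j'}V_{j'}$ plus products $p^{r-1}_Rp^{r-1}_{R'}$ over distinct squares of depth $j'$. These products share no monomial with $V_{j'}$, so $\langle V_j,V_{j'}\rangle\le3\cdot2^{j-j'}\nu_{r-1}^4$. Summing over $j$ and $j'$ gives $\nu_r^2\le9w_r\nu_{r-1}^4$. ∎

For $\kappa\ge1$, a *$\kappa$-tree* is a set of squares that is closed under taking parents and has at most $\kappa2^j$ members at each depth $j$.

**Lemma 6** (Signal)**.** *Suppose that a $\kappa$-tree $\mathcal T$ satisfies*
$$\sum_{R\in\mathcal T,\ |R|\in W_0}2^{-|R|}e_R(\theta)\ge120\kappa .$$
*Then $P_\ell(\theta)\ge\max(1,2\ell\nu_h)$.*

*Proof.* By monotonicity, we may set the coordinates of $\theta$ outside $\mathcal T$ to zero. Then $p^r_R(\theta)=0$ for $R\notin\mathcal T$. Put $S_r=p^r_{\rm root}(\theta)$. For $j\in W_r$, (5) and the Cauchy–Schwarz inequality give
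$$S_{r-1}^2=\Big(\sum_{R\in\mathcal T,\,|R|=j}2^{-j}p_R^{r-1}(\theta)\Big)^2\le\kappa\sum_{|R|=j}2^{-j}p_R^{r-1}(\theta)^2 .$$
Thus $S_r\ge w_rS_{r-1}^2/\kappa$. In particular $S_h\ge S_0\ge1$.

Define
$$y_r=\frac{\sqrt\ell}{3\kappa\,2^{r+2}}\cdot\frac{S_r}{\nu_r}.$$
Lemma 5 and $\sqrt{w_r}=2^{-r}\sqrt\ell$ give $y_r\ge y_{r-1}^2$. Also $y_0\ge S_0/(12\sqrt6\,\kappa)\ge4$. Hence $y_h\ge4^m\ge\ell^2$, and so $S_h/\nu_h\ge12\ell^{3/2}$. ∎

The next lemma holds for every $\theta$. This matters because nothing is assumed about the signal outside $\mathcal T$.

**Lemma 7** (Variance under alternatives)**.** *For every real $\theta$,*
$$\|P_\ell(\theta+\cdot)-P_\ell(\theta)\|^2\le\nu_h^2+\ell^{-2}\big(1+P_\ell(\theta)^2\big).$$

*Proof. Step 1: a crude bound.* We claim that, for all real $\theta$,
$$\|p_Q^r(\theta+\cdot)\|\le\Lambda_r\big(1+p_Q^r(\theta)\big),\qquad\Lambda_0=6\ell,\quad\Lambda_r=8\ell^3\Lambda_{r-1}^2.\tag{6}$$
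Consider polynomials $f_R$ in disjoint variables, indexed by the squares $R\subset Q$ of depth $j$. Suppose that $f_R(\theta)\ge0$ and $\|f_R(\theta+\cdot)\|\le B(1+f_R(\theta))$, with $B\ge1$. Put $V=2^{|Q|-j}\sum_Rf_R$. The nonconstant parts of the $f_R(\theta+\cdot)$ are orthogonal, so
$$\|V(\theta+\cdot)\|\le V(\theta)+B\Big(4^{|Q|-j}\sum_R(1+f_R(\theta))^2\Big)^{1/2}\le2B\big(1+V(\theta)\big).$$
Summing over at most $\ell$ depths replaces $2B$ by $2B\ell$.

For $r=0$, take $f_R=e_R$. Since $\|e_R(\theta+\cdot)\|^2=e_R(\theta)^2+4e_R(\theta)+6$, we may use $B=3$. For $r\ge1$, take $f_R=(p_R^{r-1})^2$. By (4), the induction hypothesis and $2^{2^r}\le2^m\le\ell^2$, we may use $B=4\ell^2\Lambda_{r-1}^2$. This proves (6). Solving the recursion gives $\Lambda_h\le(48\ell^4)^m\le\ell^{5m}$.

*Step 2: homogeneity.* Put $d=2m$ and $w=w_h$. For $|Q|=w$, let $s_Q=p^h_Q(\theta)$. The part of degree $i$ of $p_Q^h(\theta+\cdot)$ is homogeneous of degree $d-i$ in $\theta$. Apply (6) at $t\theta$ with $t^ds_Q=1$, or let $t\to\infty$ if $s_Q=0$. For $1\le i<d$, this shows that the part of degree $i$ has norm at most $2\Lambda_hs_Q^{1-i/d}$. The part of degree $d$ has norm $\nu_h$.

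*Step 3: averaging.* Let $S=P_\ell(\theta)=2^{-w}\sum_Qs_Q$. By (5) and orthogonality,
$$\|P_\ell(\theta+\cdot)-S\|^2\le\nu_h^2+4\Lambda_h^2\sum_{i=1}^{d-1}4^{-w}\sum_Qs_Q^{2-2i/d}.$$
Write $a=2-2i/d\in[2/d,2-2/d]$. If $a\le1$, concavity gives $4^{-w}\sum_Qs_Q^a\le(2^{-w}S)^a$. If $a\ge1$, then $4^{-w}\sum_Qs_Q^a\le4^{-w}(2^wS)^a$. Both bounds are at most $2^{-2w/d}(1+S^2)$.

The total coefficient of $1+S^2$ is therefore at most $8m\,\ell^{10m}\,2^{-\ell/m^3}$. Since $m<2\log_2\ell$, this is below $\ell^{-2}$ for large $\ell$. ∎

### B.2 Proofs of Proposition 1 and Theorem 1

**Constants.** Let $\tau=\min(\alpha,\beta)/4$. Choose $\ell_0$ so that Appendix B.1 applies and $9/\ell_0^2\le\tau$. Choose $A_0$ so that $8/A_0+6\ell_0/A_0^2\le\tau$. Choose $N_0$ so that, for $N\ge N_0$, all degrees are at most $n/2$ and the $o(1)$ terms below add up to at most $\tau$. For $N<N_0$, the test accepts, and Theorem 1 is vacuous when $C_1$ is large.

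**Reduction to uniform marginals.** With $\xi$ the tie-breaking variable of $X$, put $U=H((-\infty,X))+\xi H(\{X\})$. Define $V$ from $Y$ in the same way. Then $U$ and $V$ are uniform, they are independent under $\mathcal H_0$, and the test depends only on their ranks.

Moreover $X=H^{-1}(U)$ and $Y=G^{-1}(V)$ almost surely. Replacing $g$ by $g(H^{-1}(\cdot),G^{-1}(\cdot))$ preserves the integral in Theorem 1. It also preserves the bound on the number of nonconstant cells, because Definition 1 allows repeated endpoints. We may thus assume that the marginals are uniform.

**The grid and the crowded cells.** Each grid interval is a sum of at most $n/k+2$ uniform spacings. Its length exceeds $2/k$ with probability at most
$$\mathbb P\{\mathrm{Bin}(n,2/k)<n/k+2\}\le e^{-c\sqrt n}.$$
With probability $1-o(1)$, every cell therefore has $H\otimes G$-mass at most $4/k^2$. We condition on such a grid.

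Recall that $n/k^2\ge\log n$. Under $\mathcal H_0$, Chernoff's bound shows that Step 2 rejects with probability at most $k^22^{-24n/k^2}=o(1)$. If some cell has $F$-mass above $48/k^2$, Step 2 rejects with probability at least $1-e^{-6n/k^2}=1-o(1)$. From now on, all cells have $F$-mass at most $48/k^2$.

If $f$ is a combination of Haar functions with unit coefficient vector, then
$$\mathbb E\big(f(X,Y)-f(X,Y')\big)^2\le2(48+4)=104 .$$
The covariance of $Z$ is thus at most $(104n/225)I$, and Lemma 4 applies.

**Level.** Under $\mathcal H_0$ we have $\theta=0$. By Chebyshev's inequality, Step 3 rejects with probability at most $6\ell_0/A_0^2\le\tau$. Step 4 rejects with probability at most $\sum_\ell\ell^{-2}\le\tau$, the sum being over powers of two $\ell\ge\ell_0$. This proves Proposition 1.

**Power.** Let $\kappa=\kappa(g)$. The squares on which $g$ is nonconstant form a $\kappa$-tree $\mathcal T$.

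Lemma 4 gives $\operatorname{Var}\widehat q\le4q(\theta)+6\ell_0$. If $q(\theta)\ge2A_0$, Step 3 therefore fails to reject with probability at most $\tau$. If the hypothesis of Lemma 6 holds for some $\ell$, then Lemmas 4, 6 and 7 give, with $S=P_\ell(\theta)$,
$$\mathbb P\{\widehat P_\ell\le\ell\nu_h\}\le\frac{4\big(\nu_h^2+\ell^{-2}(1+S^2)\big)}{S^2}\le\frac9{\ell^2}\le\tau .$$
In both cases the type-II error is at most $\beta$. It remains to show that one of these cases must occur.

Suppose that neither does. Apply the Cauchy–Schwarz inequality to each block of depths:
$$\sum_{R\in\mathcal T,\ |R|<J}2^{-|R|}\sqrt{e_R(\theta)}\le\sqrt{2A_0\kappa\ell_0}+\sum_\ell\sqrt{120\kappa^2\ell}\le C'\kappa\sqrt J,\tag{7}$$
where $C'$ depends only on $(\alpha,\beta)$. Let $\bar g$ be constant on each cell, and equal there to some value of $g$ on that cell. It differs from $g$ on at most $\kappa k$ cells, so
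$$\Big|\int(g-\bar g)\,\mathrm d(F-H\otimes G)\Big|\le\frac{104\kappa}{k}.$$
The Haar coefficients of $\bar g$ vanish outside $\mathcal T$. By Bessel's inequality, the three coefficients at $R$ have Euclidean norm at most $2^{-|R|}$. Constants integrate to zero against $F-H\otimes G$. Hence (7) gives
$$\Big|\int g\,\mathrm d(F-H\otimes G)\Big|\le\frac{104\kappa}{k}+15C'\kappa\sqrt{\frac Jn}.$$
Since $1/k\le2\sqrt{\log n/n}$ and $J\le\log n$, this contradicts the hypothesis of Theorem 1 when $C_1$ is large. ∎

### B.3 A walk with small overlaps

Let $K=2^L$ with $L\ge1$. Attach independent standard Gaussian variables $\xi_I$ to the dyadic subintervals $I$ of $\{1,\dots,K\}$. Let $V$ be uniform on $[1/2,5/8]$ and independent of them. Define
$$\eta_i=\frac1{\sqrt{L+1}}\sum_{I\ni i}\xi_I,\qquad f_i=V-\frac{i}{4K}+\frac{\eta_1+\dots+\eta_i}{16K},\qquad f_0=V.$$
Each $\eta_i$ has variance one. Let $f'$ be an independent copy of $f$, and let $\varphi$ be the standard Gaussian density.

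**Lemma 8.** *For every $m\ge1$,*
$$M_m:=\sum_{1\le i_1<\dots<i_m\le K}\mathbb E\prod_{t=1}^m\varphi\big(K(f_{i_t}-f'_{i_t})\big)\le C^mL^{m-1}.$$

*Proof. Step 1: removing the offset.* The variable $K(V-V')$ has density at most $8/K$. This proves the case $m=1$.

For $m\ge2$, the integral $\int\prod_t\varphi(\omega+b_t)\,\mathrm d\omega$ depends only on the successive differences of $b_1,\dots,b_m$, and is a probability density in those differences. Each expectation is therefore at most $8/K$ times the maximal density of the Gaussian vector
$$\Big(\frac{\sqrt2}{16}\sum_{i\in A_t}\eta_i\Big)_{t<m},\qquad A_t=\{i_t+1,\dots,i_{t+1}\}.$$
We call the $A_t$ *gaps*. In any order of the gaps, let $\sigma_t^2$ be the conditional variance of $\sum_{i\in A_t}\eta_i$ given the sums over earlier gaps. The maximal density is then at most $C^m\prod_t\sigma_t^{-1}$.

*Step 2: an order on the gaps.* Let $s_t=\lfloor\log_2|A_t|\rfloor$. Order the gaps by decreasing $s_t$, with ties taken from left to right. The *guards* of a gap are the nearest earlier gaps on its left and on its right, when they exist. Its *parent* is the later of its guards.

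This is the Cartesian tree of the order: the root is the first gap, and the gaps on its two sides form the two subtrees recursively. There are at most $4^{m-1}$ such binary trees. Let $s_t^+$ be the scale of the parent, with $s_t^+=L$ at the root, and put $r_t=s_t^+-s_t\in\{0,\dots,L\}$. Every guard of $A_t$ has length at least $2^{s_t^+}$.

*Step 3: conditional variances.* Every interval of integers contains a dyadic interval of at least a quarter of its length. Choose such an interval $I_0\subset A_t$, and let $I_0\subset I_1\subset\dots\subset I_{r_t}$ be its successive dyadic ancestors. They have length at most $2^{s_t^+}$ and they meet $A_t$. Hence they meet no earlier gap other than the guards.

In the space of the coordinates $\xi_I$, let $u$ be the sum of the unit vectors of $I_0,\dots,I_{r_t}$. For each guard $A$, choose a dyadic $I_A\subset A$ with $|I_A|\ge|A|/4$, and subtract from $u$ the unit vector of $I_A$ multiplied by
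$$\frac{\sum_{j\le r_t}|I_j\cap A|}{|I_A|}\le8 .$$
The resulting vector has norm at most $17\sqrt{r_t+1}$.

The sum of the $\eta_i$ over any earlier gap is a linear form in $\xi$ that vanishes at $u$. The sum over $A_t$ takes at $u$ a value of at least $(r_t+1)|A_t|/(4\sqrt{L+1})$. Conditioning on the whole projection of $\xi$ onto $u^\perp$ can only reduce the variance, so
$$\sigma_t\ge\frac{|A_t|}{68}\sqrt{\frac{r_t+1}{L+1}}.$$

*Step 4: summation.* There are at most $K$ choices of $i_1$. For a fixed scale $s_t$, the sum of $1/|A_t|$ over the possible lengths is at most one. The scales are determined by the tree and the numbers $r_t$. Consequently
$$M_m\le8\,C^m4^{m-1}\Big(68\sqrt{L+1}\sum_{r=0}^L\frac1{\sqrt{r+1}}\Big)^{m-1}.$$
The inner sum is at most $2\sqrt{L+1}$, which proves the lemma. ∎

### B.4 Proof of Theorem 2

Let $K=2^L$ be the largest power of two not exceeding $N^{1/4}$, and let $\lambda\in(0,1]$.

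**The prior.** Condition the walk on the event $\mathcal G=\{\sum_i|\eta_i|\le2K\}$, which has probability at least $1/2$. On $\mathcal G$, all $f_i$ lie in $[1/8,3/4]$. Two such walks satisfy $|f_i-f'_i|\le3/8$.

Define
$$\rho(u)=2\sum_{j\ge1}a_j\sin(2\pi ju),\qquad a_j=e^{-\pi^2j^2/K^2},$$
so that $|\rho|\le K$. Divide $[0,1/2)$ into $K$ equal columns. For $x$ in the $i$-th column, put
$$v(x,y)=\sqrt{\lambda/N}\,\rho(f_i-y),\qquad v(x+\tfrac12,y)=-v(x,y).$$
Let $F$ have density $1-v$. Both marginals are uniform, and $|v|\le N^{-1/4}$.

**Separation.** Let $\underline f_i=\min_{0\le j\le i}f_j$. Across a maximal run of indices with $f_i>\underline f_i$, the walk has a positive total increment. The sum of the $\eta_i$ over the run therefore exceeds four times its length. On $\mathcal G$, it follows that $f_i=\underline f_i$ for at least $K/2$ indices.

We have
$$\int_0^{\underline f_i}\rho(f_i-y)\,\mathrm dy=\Psi(f_i-\underline f_i)-\Psi(f_i),\qquad\Psi(u)=\sum_{j\ge1}a_j\frac{\cos(2\pi ju)}{\pi j}.$$
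The function $\Psi$ is the convolution of $-\pi^{-1}\log|2\sin\pi u|$ with a Gaussian law, so $\Psi\ge-\pi^{-1}\log2$. Keeping the terms $j\le K$ gives $\Psi(0)\ge cL$. Summation by parts gives $|\Psi|\le C$ on $[1/8,3/4]$.

Let $D$ be the union over $i$ of the $i$-th column times $[0,\underline f_i]$. For large $N$, the three bounds on $\Psi$ yield
$$\int_Dv\ge cL\sqrt{\lambda/N}.$$
Since $\underline f$ is nonincreasing, the complement $E$ of $D$ in the square has a nondecreasing indicator. Moreover $F(E)-H\otimes G(E)=\int_Dv$. By (1),
$$F\in\mathcal A_N\big(cL\sqrt{\lambda/N}\big).\tag{8}$$

**Inner products.** Let $v'$ be an independent copy of $v$. Poisson summation gives
$$\int_0^1\rho(f_i-y)\rho(f_i'-y)\,\mathrm dy=K\sum_{j\in\mathbb Z}\varphi\big(K(f_i-f_i'+j)\big)-1 .$$
Since $|f_i-f_i'|\le3/8$, the terms $j\ne0$ contribute less than one for large $K$. Hence
$$-\lambda\le N\langle v,v'\rangle\le\lambda\,\Omega,\qquad\Omega=\sum_{i=1}^K\varphi\big(K(f_i-f_i')\big).\tag{9}$$
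Removing the conditioning on both walks costs a factor of at most four in the expectation of a nonnegative variable. Below, expectations of functions of $\Omega$ are unconditioned.

**Proof of (i).** The chi-square divergence between the mixture of the laws $F^{\otimes N}$ and the uniform law is $\mathbb E(1+\langle v,v'\rangle)^N-1$. Use (9), the inequality $e^t\le1+2t$ on $[0,1]$, and Lemma 8:
$$\chi^2\le4\,\mathbb E\big(e^{\lambda\Omega}-1\big)\le4\sum_{m\ge1}(2\lambda)^mM_m\le\frac4L\sum_{m\ge1}(2C\lambda L)^m .$$
With $\lambda=1/(4CL)$, this is at most $4/L$. The total variation distance is then at most $L^{-1/2}$. Together with (8), this proves (i).

**Proof of (ii).** Project the likelihood ratio of the mixture onto the Hoeffding components of orders $1$ to $d$. The squared norm of this projection is $\sum_{m=1}^d\binom Nm\mathbb E\langle v,v'\rangle^m$.

Since $\varphi\le1$, expanding $\Omega^m$ and applying Lemma 8 gives $\mathbb E(1+\Omega)^m\le C_dL^{m-1}$ for $m\le d$. By (9), the squared norm is at most $4C_d\sum_{m\le d}\lambda^mL^{m-1}$. This is at most $\delta^2$ when $\lambda=c'L^{-1+1/d}$ with $c'=c'(d,\delta)$ small enough. The Cauchy–Schwarz inequality and (8) conclude the proof. ∎

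### B.5 Proof of Theorem 3

**Proof of (i).** Fix $N$ and a large $k$. Either every $\sigma\in\mathfrak S_k$ is displayed by some level set, or some level set has a strip of length $k$.

In the first case, fix for each $\sigma$ a level set and a configuration of contrasts displaying it. Draw $\sigma$ uniformly, and draw $s_1,\dots,s_k,t_1,\dots,t_k$ independently and uniformly from $\{1,\dots,k\}$. By rank invariance, the chosen set can be carried to a level set $E$ whose configuration is
$$x_i=2ki+s_i,\quad x_i'=x_i+1,\qquad y_j=2kj+t_j,\quad y_j'=y_j+1 .$$
Each contrast is a $2\times2$ block, one of whose two diagonals has more points in $E$ than the other. Let $F^+$ be uniform on the $2k$ points of these heavier diagonals. Let $F^-$ be uniform on the other $2k$ points.

The two laws have the same marginals, and $F^+(E)-F^-(E)\ge1/2$. One of them, which we call $F$, thus satisfies $|F(E)-H\otimes G(E)|\ge1/4$. The choice of diagonals depends only on $\sigma$, and not on the shifts $s_i,t_j$.

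A draw from $F$ has the form
$$\big(2ki+s_i+b,\ 2k\sigma(i)+t_{\sigma(i)}+b'\big),$$
where $i$ is uniform and the bits $b,b'$ are independent of the shifts. With probability at least $1-N^2/k$, the $N$ draws use distinct indices $i$. Given $\sigma$, these indices and the bits, the $2N$ shifts involved are independent and uniform. Deleting the bits therefore changes the law of the sample by at most $2N/k$ in total variation.

Without the bits, the sample is within $O(N^2/k)$ of $N$ independent draws from the law of $(2ki+s,\,2kj+t)$, with $i,j,s,t$ independent and uniform. This is a product law. Every test of level $\alpha$ thus has average power at most $\alpha+O(N^2/k)$.

In the second case, suppose by symmetry that the common pair is $(y,y')$. Move it to $(0,1)$, place the $x_i,x_i'$ as before, and define $F$ in the same way. A draw is now $(2ki+s_i+b,\,Y)$, where $Y$ is uniform on $\{0,1\}$ given $i$. Deleting $b$ gives the same bound. Letting $k\to\infty$ proves (i).

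**Proof of (ii).** Let $k$ and $\sigma$ be as in Definition 2. For a level set $E$, put
$$g(x,y)=\tfrac12\big(\mathbb 1_E(x,y)-\mathbb 1_E(x,0)-\mathbb 1_E(0,y)+\mathbb 1_E(0,0)\big).$$
Then $|g|\le1$. Since $F$ and $H\otimes G$ have the same marginals,
$$\int g\,\mathrm d(F-H\otimes G)=\tfrac12\big(F(E)-H\otimes G(E)\big).$$
By Theorem 1, it suffices to show that $\kappa(g)\le4c_\sigma+4k$.

Consider an $M\times M$ grid. On each axis, number the intervals of positive length consecutively. Those of equal parity are pairwise disjoint. The cells that contain a contrast have both sides of positive length, and they fall into four parity classes. By Appendix A.2, each class has at most $c_\sigma M$ cells, since otherwise $E$ would display $\sigma$.

On a cell with no contrast, $g$ has the form $a(x)+b(y)$. Fix a row of cells and a real ordinate $y$ in it. If $a$ is nonconstant on a cell of this row, then $g(x,y)\ne g(x',y)$ for some $x<x'$ in its column. This is a contrast of $E$ with ordinates $0$ and $y$. As there is no strip of length $k$, the row has fewer than $2k$ such cells. The same argument applies to $b$ and the columns. In total, $g$ is nonconstant on at most $(4c_\sigma+4k)M$ cells.

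**Proof of (iii).** The upper bound is (ii) together with Proposition 1.

For the lower bound, apply the implicit function theorem to a nondegenerate score. In some rectangle, one of its level sets is the region on one side of a continuous, strictly monotone curve joining two opposite corners. Suppose first that the curve decreases. Increasing bijections of the axes carry the rectangle to $[0,1]^2$, and the curve to any continuous, strictly decreasing curve from $(0,1)$ to $(1,0)$.

The level sets of $\mathcal S_0$, or their complements, therefore approximate in Lebesgue measure every subset of the square with nondecreasing indicator. The laws in $\mathcal A_N(\varepsilon)$ have bounded densities, so they all satisfy $\Delta(F)\ge2\varepsilon$. Since $\alpha+\beta<1$, Theorem 2(i) gives $\varepsilon_N(\mathcal S_0)\ge c\sqrt{\log N/N}$ for large $N$. If the curve increases, apply the reflection $x\mapsto1-x$ to the prior. ∎
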